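# Combinatorial Semi-Bandits with Correlations of Either Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a combinatorial semi-bandit, a learner repeatedly selects a set of items and observes the reward of each selected item. The best known regret bound under unknown covariance, due to Zhou et al. (2024), uses only the positive entries of the covariance matrix and leaves the role of negative correlations open. We resolve this question by determining the minimax regret for every action set and every covariance matrix. The answer is the value of a design problem in which the items of an action serve as control variates for one another. It can be arbitrarily smaller than the known bound, and arbitrarily larger than that bound with the negative entries restored. Attaining it requires the residual variances within exponentially many actions to be learned to relative accuracy. We propose `CORAL` (**CO**variance certificate for **R**egret-optimal **AL**location), which extends the residual-variance certificate of Ma et al. (2026) to all actions at once. Under Gaussian noise, its calibration cost is polynomial in the number of items and logarithmic in the condition number. Up to additive lower-order terms, `CORAL` is within a universal constant of the best policy that knows the covariance, at every horizon and every failure probability below $1/\max\{64,|\mathcal A|\}$, where $\mathcal A$ is the action set. For expected regret over $T$ rounds, the bounds match up to a factor $\sqrt{\log(|\mathcal A|T)}$.

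**Key words:** online learning, combinatorial semi-bandits, unknown covariance, control variates

## 1. Introduction

Many sequential decisions consist of choosing a bundle of items and then seeing how each item performed. The stochastic combinatorial semi-bandit is the standard model of such decisions. Items chosen together face the same conditions, so their rewards are usually correlated, and the correlation can have either sign:

- **Network Routing:** An operator selects a path and measures the delay on each of its links. A traffic surge slows many links together, while congestion on one link can relieve the links downstream. The operator rarely knows these dependencies in advance.

- **Slate Recommendation:** A platform displays several products and records the engagement with each. An attentive user raises all the scores, while substitutes compete for the same attention. The number of possible slates is far too large to try each one.

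In both cases, an observed item has two uses. It measures its own mean, and it reveals part of the noise in the other selected items. Existing covariance-adaptive guarantees rest on the first use. They charge for positive covariances and give no credit for negative ones. Zhou et al. (2024) point out this limitation of their bound and suggest that including negative correlations could reduce the regret.

The second use is a control-variate adjustment, whose benefit is governed by residual variances. These are hard to learn from entrywise covariance estimates, because a small residual variance is a difference of large numbers. Ma et al. (2026) meet this obstacle in best-arm identification with one proxy per arm. Their remedy is to measure the residual variance directly, certify it from above to relative accuracy, and let the certificate size the next fresh batch. A semi-bandit has a residual variance for every linear combination of items within every action, so certifying them one action at a time can take exponentially many rounds. We show that polynomially many measurements certify all of them, and that the resulting allocation is optimal.

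### 1.1 Main Contribution

- In Section 2, we define a complexity $\Gamma_\Sigma$, together with a finite-horizon version, for any action set and covariance $\Sigma$.

- In Section 3, we construct `CORAL`. Its calibration stage returns one matrix that approximates the covariance of every action from above, within a factor of four in the positive semidefinite order.

- In Section 4, we prove that `CORAL` has regret $O(\sqrt{\Gamma_\Sigma T\log(|\mathcal A|/\delta)})$, plus an additive term, with probability $1-\delta$. Only a fourth-moment condition is needed. We also prove a lower bound for every action set, covariance and horizon, and show that $\Gamma_\Sigma$ never exceeds the complexity of Zhou et al. (2024).

- In Section 5, we evaluate $\Gamma_\Sigma$ on two families. Correlations of either sign can reduce the leading term by an arbitrarily large factor. However, no policy attains the earlier bound with the negative entries simply restored.

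Our results are statistical, and we do not claim that `CORAL` is computationally efficient.

### 1.2 Related Work

**Covariance in semi-bandits.** Kveton et al. (2015) treat arbitrary dependence and Combes et al. (2015) treat independent items. Degenne and Perchet (2016) interpolate between the two using a known covariance proxy. Perrault et al. (2020) learn the covariance and obtain gap-dependent bounds. Zhou et al. (2024), the closest work, add a gap-free bound, and Kim et al. (2025) obtain covariance-adaptive guarantees with few oracle calls. The lower bounds in this line use specially constructed action sets. Ours applies to the action set that is given.

**Control variates.** Verma and Hanawal (2021) use control variates with known means in multi-armed bandits. Saad et al. (2023) exploit unknown covariances in best-arm identification. Direct certification of residual variances, and the lag between a certificate and the batch that uses it, are the ideas we take from Ma et al. (2026). Our mean estimator is generalized least squares over groups of coordinates, as in Schaden and Ullmann (2020).

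**Allocation programs.** Our design problem is a finite-horizon relative of the program of Graves and Lai (1997); see also Wu et al. (2015). The exploration stage adapts the regret-weighted designs of Wagenmaker et al. (2021), with robust estimation as in Camilleri et al. (2021). The general theory of Foster et al. (2021) concerns a known model class, whereas we compete with an oracle that is told $\Sigma$.

**Spectral approximation.** Our calibration borrows two devices. Repeatedly halving a ridge term comes from spectral sparsification (Li et al. 2013, Kapralov et al. 2014). Selecting a small spanning set by maximizing a determinant is standard for volumetric spanners (Bhaskara et al. 2023). We apply them to noisy measurements of quadratic forms.

## 2. Problem Formulation

We first describe the model and the existing guarantee, and then define the benchmark for a learner who knows the covariance. Throughout, $c$ and $C$ denote positive universal constants.

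### 2.1 Semi-Bandit Baseline

There are $d$ items and a known set $\mathcal A\subseteq\{0,1\}^d\setminus\{0\}$ of at least two actions. We identify an action with its support and assume that every item belongs to some action. In round $t$, the learner chooses $A_t\in\mathcal A$, observes $(Y_{t,i})_{i\in A_t}$, and earns $\langle A_t,Y_t\rangle$. Here $Y_t=\mu+Z_t$, where the $Z_t$ are i.i.d. with mean zero and covariance $\Sigma$. Both $\mu$ and $\Sigma$ are unknown. The gaps and the regret are

$$\Delta_a(\mu)=\max_{b\in\mathcal A}\langle b-a,\mu\rangle,\qquad \mathrm{Reg}_T(\mu)=\sum_{t=1}^T\Delta_{A_t}(\mu).$$

We write $a^*$ for an optimal action. Rewards are scaled so that $\mu$ lies in $\mathcal M=\{\mu\in\mathbb R^d:\max_a\Delta_a(\mu)\le1\}$.

For bounded rewards, Zhou et al. (2024) prove expected regret $\widetilde O(\sqrt{V_+T})$. Their lower bound, for disjoint actions, is of order $\sqrt{V_\pm T}$. The two quantities are

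$$V_+(\Sigma)=\sum_{i=1}^d\max_{a\ni i}\sum_{j\in a}\max\{\Sigma_{ij},0\},\qquad V_\pm(\Sigma)=\sum_{i=1}^d\max_{a\ni i}\sum_{j\in a}\Sigma_{ij}.\tag{1}$$

Let $\mathcal X$ be the compact set of unit vectors whose support lies within some action.

**Assumption 1.** There are known constants $\Lambda>0$, $\kappa\ge1$ and $\beta\ge0$ such that, for all $x\in\mathcal X$,

$$x^\top\Sigma x\le\Lambda,\qquad \mathbb E\langle x,Z_t\rangle^4\le\kappa(x^\top\Sigma x)^2+\beta\,x^\top\Sigma x.$$

Gaussian noise has $\kappa=3$ and $\beta=0$. If $|Z_{t,i}|\le b$ and actions contain at most $m$ items, one can take $\kappa=1$ and $\Lambda=\beta=mb^2$.

### 2.2 Semi-Bandits with Control Variates

For symmetric matrices, write $S\preceq_{\mathcal A}S'$ if $x^\top Sx\le x^\top S'x$ on $\mathcal X$. Call $S$ *admissible* if $x^\top Sx>0$ on $\mathcal X$. For such $S$, let $J_a^S$ be the inverse of the block of $S$ indexed by $a$, padded with zeros to size $d\times d$. A *design* is a vector $N\in[0,\infty)^{\mathcal A}$. Define

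$$J^S(N)=\sum_aN_aJ^S_a,\qquad \|z\|_{N,S}=\sup\{\langle z,h\rangle:h^\top J^S(N)h\le1\}.$$

Inverting a block regresses each of its items on the others, which is how control variates enter. The next result shows that an upper bound on $\Sigma$ is enough to use them safely.

**Proposition 1.** *Let $U$ be admissible with $\Sigma\preceq_{\mathcal A}U$, and let $k>0$. Play each action $a$ exactly $\lceil kN_a\rceil$ times, and let $\bar Y_a$ be its average observation, padded with zeros. With $\dagger$ denoting the pseudoinverse, set*

$$\hat\mu=J^U(N)^\dagger\sum_{a:N_a>0}N_aJ^U_a\bar Y_a.\tag{2}$$

*If $\|z\|_{N,U}<\infty$, then $\langle z,\hat\mu\rangle$ has mean $\langle z,\mu\rangle$ and variance at most $\|z\|_{N,U}^2/k$.*

For positive weights $w=(w_a)_{a\in\mathcal A}$, consider the program

$$\mathcal C_S(w)=\min\Big\{\sum_aN_aw_a:\ N\ge0,\ \ \|a-b\|_{N,S}\le w_a+w_b\ \text{ for all }a,b\in\mathcal A\Big\}.\tag{3}$$

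When $w_a=\varepsilon+\Delta_a$, this is the cheapest way to learn every gap to a constant relative accuracy, down to resolution $\varepsilon$. We define

$$\Gamma_S(\varepsilon)=\sup_{\mu\in\mathcal M}\mathcal C_S\Big(1+\frac{\Delta(\mu)}{\varepsilon}\Big),\qquad \Gamma_S=\sup_{\varepsilon>0}\Gamma_S(\varepsilon),\qquad e_S(n)=\inf\{\varepsilon>0:\Gamma_S(\varepsilon)\le n\varepsilon^2\}.$$

The quantity $Te_\Sigma(T)$ is our finite-horizon benchmark. It behaves as $\sqrt{\Gamma_\Sigma T}$ for large $T$.

**Proposition 2.** *Let $S$ and $S'$ be admissible.*

1. *$\mathcal C_S(tw)=\mathcal C_S(w)/t$ for $t>0$. If $w/2\le w'\le w$, then $\mathcal C_S(w')\le4\mathcal C_S(w)$.*
2. *Program (3) has a solution supported on at most $p$ actions. Here $p\le d(d+1)/2$ is the number of pairs $i\le j$ that lie in a common action.*
3. *$\Gamma_S\le\min\{V_+(S),\ d\max_aa^\top Sa\}$.*
4. *$\Gamma_S(\varepsilon)\le ne_S(n)^2\le\Gamma_S$ for all $\varepsilon>e_S(n)$, and $ne_S(n)^2\to\Gamma_S$ as $n\to\infty$.*
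5. *If $S'\preceq_{\mathcal A}tS$ and $s,t\ge1$, then $\Gamma_{S'}\le t\Gamma_S$ and $e_{S'}(n/s)\le\sqrt{st}\,e_S(n)$.*

By part 5, it suffices to find $U$ with $\Sigma\preceq_{\mathcal A}U\preceq_{\mathcal A}4\Sigma$. The next section does so.

## 3. `CORAL`: Covariance Certificate for Regret-Optimal Allocation

### 3.1 Certificate Preliminaries

For a fixed $x\in\mathcal X$, the variance $x^\top\Sigma x$ can be measured directly by playing an action that contains the support of $x$. These variances are all linear in $\Sigma$, so a few well-chosen ones determine the rest.

Let $\mathbb V$ be the span of $\{xx^\top:x\in\mathcal X\}$, with the trace inner product. It consists of the symmetric matrices that vanish at pairs of items sharing no action, so its dimension is $p$. Given an admissible $U$, put $\phi(x)=xx^\top/(x^\top Ux)$. Choose *test directions* $x_1,\dots,x_{2p}\in\mathcal X$, with repetitions allowed, to maximize the determinant of the operator

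$$M=\sum_{k=1}^{2p}\phi(x_k)\otimes\phi(x_k)\quad\text{on }\mathbb V.$$

The maximum exists by compactness. It is positive because the $\phi(x)$ span $\mathbb V$.

**Proposition 3.** *Suppose that $|\hat\theta_k-\langle\phi(x_k),\Sigma\rangle|\le\gamma$ for all $k$. Then the least squares fit $\widehat\Sigma=M^{-1}\sum_k\hat\theta_k\phi(x_k)$ satisfies*

$$|x^\top(\widehat\Sigma-\Sigma)x|\le\gamma\sqrt{2p}\;x^\top Ux\qquad\text{for all }x\in\mathcal X.$$

**Remark 1 (Measuring variances instead of entries).** Two simpler approaches are too costly.

- Entrywise estimates from $n$ samples have error of order $n^{-1/2}$. Entrywise confidence bounds therefore certify a residual variance $v$ only when $n$ is of order $v^{-2}$. This is the obstacle identified by Ma et al. (2026).
- A separate sample covariance for each action has relative accuracy under Gaussian noise, but requires at least $|\mathcal A|$ rounds.

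Proposition 3 uses only $2p$ directions, and its error is proportional to the current certificate. The certificate can therefore be tightened geometrically.

### 3.2 The `CORAL` Algorithm

The algorithm calibrates a certificate, explores in phases, and then commits to one action. Its input $\lambda\ge0$ is a floor below which variances need not be resolved. For admissible Gaussian covariance we take $\lambda=0$.

---

**Algorithm 1: `CORAL`**

**Input:** $T$, $\delta$, $\lambda$, and the constants of Assumption 1. Let $\iota=\log(|\mathcal A|/\delta)$.

**Calibration.** Let $\lambda_j=2^{-j}\Lambda$, $U_0=2\Lambda I$ and $j=0$. Stop and set $U=U_j$ as soon as $\lambda_j\le\lambda$ or $4\lambda_jI\preceq_{\mathcal A}U_j$. Until then, repeat the following steps.

1. Choose test directions $x_1,\dots,x_{2p}$ for $U_j$.
2. For each $k$, repeatedly play an action containing the support of $x_k$. Two fresh observations $Y,Y'$ give one value $W=\langle x_k,Y-Y'\rangle^2/(2x_k^\top U_jx_k)$. Let $\hat\theta_k$ be the median of $\lceil8\log(8p(j+1)^2/\delta)\rceil$ averages, each of $\lceil1024p(\kappa+\beta/\lambda_j)\rceil$ such values.
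3. Compute $\widehat\Sigma$ as in Proposition 3, set $U_{j+1}=\widehat\Sigma+\lambda_{j+1}I+U_j/8$, and increase $j$.

**Exploration.** Let $\varepsilon_r=2^{-r}$, $\hat\varepsilon=\max\{e_U(T/\iota),1/T\}$ and $R=\min\{r\ge0:\varepsilon_r\le\hat\varepsilon\}$. Set $w_{0,a}=1$ for all $a$. For $r=0,\dots,R-1$:

4. Find a solution $N$ of $\mathcal C_U(w_r)$ supported on at most $p$ actions.
5. Collect $B_r=\lceil8\log(2^{R-r+1}|\mathcal A|^2/\delta)\rceil$ independent copies of estimator (2) with $k=1024$. Let $\hat g_{ab}$ be the median of the resulting values of $\langle b-a,\hat\mu\rangle$.
6. Set $w_{r+1,a}=\varepsilon_{r+1}+\max_b\big[\hat g_{ab}-(w_{r,a}+w_{r,b})/16\big]_+$.

**Commitment.** Play an action minimizing $w_{R,a}$ in all remaining rounds.

---

Play ends at round $T$, whichever stage is in progress. If some $U_j$ is not admissible, the algorithm plays arbitrarily from then on.

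**Remark 2 (Why the stages fit together).**

**Shrinking ridge.** Calibration maintains $\Sigma+\lambda_jI\preceq_{\mathcal A}U_j\preceq_{\mathcal A}2(\Sigma+\lambda_jI)$. Halving the ridge changes each quadratic form by at most a factor of two, so $U_j$ is accurate enough to select the next test directions.

**Lagged designs.** Test directions, regression coefficients and batch sizes are fixed before their samples are drawn. Each average inside a median is thus conditionally unbiased.

**Weights in place of elimination.** An action known to be suboptimal may contain a valuable control variate. `CORAL` keeps it available and charges its estimated gap for every play.

## 4. Regret

### 4.1 High-Probability Analysis

Let $v_{\min}=\min_{x\in\mathcal X}x^\top\Sigma x$.

**Theorem 1.** *Let Assumption 1 hold, with $T\ge2$, $\delta\in(0,1/2]$ and $\lambda+v_{\min}>0$. Put $S=\Sigma+\lambda I$ and $L=\log(e+\Lambda/(\lambda+v_{\min}))$. For every $\mu\in\mathcal M$, with probability at least $1-\delta$, `CORAL` satisfies*

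$$\mathrm{Reg}_T(\mu)\le C\,T\,e_S(T/\iota)+Cp\,\iota\log^2T+T_{\rm cal},\tag{4}$$

*where*

$$T_{\rm cal}=Cp^2\Big(\kappa L+\frac{\beta}{\lambda+v_{\min}}\Big)\log\frac{pL}{\delta}.$$

*The first term of (4) is at most $C\sqrt{\Gamma_ST\iota}$.*

*Proof Sketch.* With probability $1-\delta$, calibration returns $U$ with $\Sigma\preceq_{\mathcal A}U\preceq_{\mathcal A}4S$, and every $w_{r,a}$ is within a factor of two of $\Delta_a+\varepsilon_r$. Phase $r$ then costs $O(B_r\Gamma_U(\varepsilon_r)/\varepsilon_r)$, apart from rounding. These bounds grow geometrically and sum to $O(T\hat\varepsilon)$. The final action has gap at most $\hat\varepsilon$. Appendix A gives the details. ∎

For Gaussian noise and $\lambda=0$, the additive terms depend on the conditioning of $\Sigma$ only through the logarithm $L$. For bounded noise, the choice $\lambda=T^{-1/3}$ keeps them at $\widetilde O(T^{1/3})$ even if $\Sigma$ is singular. In that case $\Gamma_S\le V_+(\Sigma)+dT^{-1/3}$ always, and $\Gamma_S\le2\Gamma_\Sigma$ once $T\ge v_{\min}^{-3}$.

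### 4.2 Comparison with Benchmarks

The first benchmark is the best policy that knows $\Sigma$.

**Theorem 2.** *Fix any action set, admissible covariance $\Sigma$, horizon $T$ and $\delta\in(0,1/64]$. Let the noise be $\mathcal N(0,\Sigma)$. For every policy, even one that knows $\Sigma$, and every*

$$0<\eta<\tfrac1{10}\min\big\{1,\ e_\Sigma\big(T/\log(1/\delta)\big)\big\},$$

*there is $\mu\in\mathcal M$ with $\Pr_\mu(\mathrm{Reg}_T(\mu)>T\eta)>\delta$. In particular,*

$$\sup_{\mu\in\mathcal M}\mathbb E_\mu\,\mathrm{Reg}_T(\mu)\ge cT\min\{1,e_\Sigma(T)\}.\tag{5}$$

*Inequality (5) also holds for a bounded noise distribution with covariance $\Sigma$.*

*Proof Sketch.* Suppose that a perturbation $h$ changes the comparison of two actions by more than their gaps. No sequence of actions then has small regret under both $\mu+h$ and $\mu-h$, so a good policy must be able to detect $h$. Its expected play counts under $\mu$ therefore give a cheap feasible point of (3). Appendix B gives the details. ∎

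Let $R^*(T,\delta)$ be the infimum of the values $r$ for which some policy that knows $\Sigma$ has $\sup_{\mu\in\mathcal M}\Pr_\mu(\mathrm{Reg}_T>r)\le\delta$ under Gaussian noise. If $\delta\le1/|\mathcal A|$, then $\iota\le2\log(1/\delta)$. Since regret never exceeds $T$, Theorems 1 and 2 and Proposition 2 give the following.

**Corollary 1.** *Let the noise be Gaussian with admissible $\Sigma$, and let $\delta\le1/\max\{64,|\mathcal A|\}$. For every $T\ge2$ and $\mu\in\mathcal M$, with probability at least $1-\delta$, `CORAL` with $\lambda=0$ satisfies*

$$\mathrm{Reg}_T(\mu)\le CR^*(T,\delta)+Cp\,\iota\log^2T+T_{\rm cal}.$$

*Moreover, for all sufficiently large $T$,*

$$c\sqrt{\Gamma_\Sigma T\log(1/\delta)}\le R^*(T,\delta)\le C\sqrt{\Gamma_\Sigma T\log(1/\delta)}.$$

For expected regret, take $\delta=1/T$. The leading term is then at most $CTe_\Sigma(T)\sqrt{\log(|\mathcal A|T)}$, which matches (5) up to the square-root factor. That factor can be polynomial in $d$ when $\mathcal A$ is exponentially large, so our constant-factor characterization concerns the high-probability regret only.

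The second benchmark is the bound based on $V_+$. By Proposition 2, $\Gamma_\Sigma\le V_+(\Sigma)$ on every instance. Neither complexity can dispense with the factor $\sqrt{\log|\mathcal A|}$ in general. To see this, play $m$ independent two-armed problems in parallel, with unit variances. Then $\Gamma_\Sigma\le V_+=2m$ and $|\mathcal A|=2^m$. Applying the usual two-armed lower bound to each problem gives expected regret at least $cm\sqrt T$ for $T\ge m^2$.

## 5. Worked Instances

We now compute the complexity on two families. The bounds below hold for $\Gamma_\Sigma(\varepsilon)$ at every $\varepsilon>0$, so they determine $e_\Sigma(n)$ at every horizon. Both families have positive definite $\Sigma$.

### 5.1 Shared-Core Instance

**Setup:** Each action is the union of a common core $K$, possibly empty, and a nonempty set $P_a$ of private items. The core and the private sets are pairwise disjoint. Regress $\sum_{i\in P_a}Y_i$ linearly on the core rewards. Let $\theta_a$ be the coefficient vector and $v_a$ the residual variance.

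**Proposition 4.** *We have $H/8\le\Gamma_\Sigma(\varepsilon)\le H$, where*

$$H=\sum_av_a+\max_{a,b}\,(\theta_a-\theta_b)^\top\Sigma_{KK}(\theta_a-\theta_b).$$

**Results:** With an empty core, $H=\sum_aa^\top\Sigma a=V_\pm$. On disjoint actions, negative entries thus help exactly as the lower bound of Zhou et al. (2024) suggests.

Overlap changes the picture. Take the actions $\{1,j\}$ for $2\le j\le d$, and let $\xi_1,\dots,\xi_d$ be independent and centered with unit variance.

- Let $Z_1=\xi_1$ and $Z_j=\rho\xi_1+\sqrt{1-\rho^2}\,\xi_j$. Then $H=(1-\rho^2)(d-1)$, whereas $V_+\ge d$. The improvement is unbounded as $|\rho|\to1$, for either sign of $\rho$.

- Let $Z_1=\xi_1$ and $Z_j=(\xi_j-\xi_1)/2$. Then $\Sigma_{11}+\Sigma_{1j}=1/2$ and $\Sigma_{jj}+\Sigma_{j1}=0$, so $V_\pm=1/2$. However, $H=(d-1)/4$. By (5), every policy has worst-case expected regret at least $c\sqrt{dT}$ for $T\ge d$.

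The second case rules out every guarantee of the form $\sqrt{V_\pm T}\,\mathrm{polylog}(d,T)+\mathrm{poly}(d)\,T^\alpha$ with $\alpha<1/2$, by taking $T$ to be a large power of $d$. The positive parts in (1) therefore cannot simply be deleted.

### 5.2 Equicorrelated Instance

**Setup:** The actions are all subsets of size $m$, where $2\le m\le d/2$. The covariance is $\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ with $0\le\rho<1$.

**Proposition 5.** *We have $(1-\rho)(d-1)/2\le\Gamma_\Sigma(\varepsilon)\le26(1-\rho)d$.*

**Results:** Here $V_+=V_\pm=d(1+(m-1)\rho)$ increases with $\rho$, while the true complexity decreases to zero. The common shock cancels in comparisons within an action, and overlapping actions link these comparisons together. Under Gaussian noise with $\Lambda=m$, calibration takes $\widetilde O(d^4)$ rounds, where the hidden factor is logarithmic in $1/(1-\rho)$. This holds although there are $\binom dm$ actions.

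## 6. Conclusion

We have determined how the covariance governs the minimax regret of a stochastic combinatorial semi-bandit. The governing quantity is the value of a design problem built from residual variances, and neither the positive nor the signed sum of covariance entries captures it. A single matrix certificate lets `CORAL` attain this value without knowing the covariance.

Two questions remain. The first is whether the same guarantee can be achieved in polynomial time for structured action sets. The second concerns the smaller terms, namely the optimal dependence of the calibration cost on $d$ and the exact role of $\log|\mathcal A|$ in expected regret.

# Appendix

## A. Proof of Theorem 1

We analyze calibration and exploration as if they ran to completion. Ending play at round $T$ can only lower their regret.

**Lemma 1.** *With probability at least $1-\delta$, calibration takes at most $T_{\rm cal}$ rounds and returns an admissible $U$ with*

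$$\Sigma\preceq_{\mathcal A}U\preceq_{\mathcal A}4S,\tag{6}$$

*and the weights satisfy, for all $a$ and $0\le r\le R$,*

$$\tfrac12(\Delta_a+\varepsilon_r)\le w_{r,a}\le\Delta_a+\varepsilon_r.\tag{7}$$

We work on this event. All gaps are at most one, so calibration contributes at most $T_{\rm cal}$.

**Exploration regret.** For $r<R$ we have $\varepsilon_r>2^{R-1-r}\hat\varepsilon\ge e_U(T/\iota)$. By (7) and parts 1 and 4 of Proposition 2,

$$\mathcal C_U(w_r)\le4\,\mathcal C_U(\Delta+\varepsilon_r)\le\frac{4\Gamma_U(\varepsilon_r)}{\varepsilon_r}\le\frac{4T\hat\varepsilon^2}{\iota\,\varepsilon_r}\le\frac{8T\hat\varepsilon}{\iota}\,2^{-(R-r)}.$$

The design has at most $p$ nonzero entries, and $\Delta_a\le\min\{1,2w_{r,a}\}$. Hence the regret of phase $r$ is

$$B_r\sum_a\lceil1024N_a\rceil\Delta_a\le B_r\big(2048\,\mathcal C_U(w_r)+p\big).$$

Since $\iota\ge\log4>1$, we have $B_r\le C\iota(R-r)$. Using $\sum_{k\ge1}k2^{-k}=2$ and $R\le\lceil\log_2T\rceil$, the phases together cost at most $CT\hat\varepsilon+Cp\,\iota\log^2T$.

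**Commitment regret.** The selected action $a$ satisfies $(\Delta_a+\varepsilon_R)/2\le w_{R,a}\le w_{R,a^*}\le\varepsilon_R$. Thus $\Delta_a\le\varepsilon_R\le\hat\varepsilon$, and this stage costs at most $T\hat\varepsilon$.

By (6) and part 5 of Proposition 2, $\hat\varepsilon\le2e_S(T/\iota)+1/T$. This proves (4). The last claim of the theorem follows from part 4. ∎

### A.1 Proof of Lemma 1

We use the standard median bound. If $B$ independent variables have mean $\theta$ and variance at most $s^2$, their median is within $2s$ of $\theta$ with probability at least $1-e^{-B/8}$. Indeed, each variable misses this interval with probability at most $1/4$ by Chebyshev's inequality. Hoeffding's inequality then bounds the probability that at least half of them miss.

**Calibration accuracy.** Put $S_j=\Sigma+\lambda_jI$. We show by induction that

$$S_j\preceq_{\mathcal A}U_j\preceq_{\mathcal A}2S_j.\tag{8}$$

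This implies that $U_j$ is admissible. For $j=0$, it follows from $0\preceq_{\mathcal A}\Sigma\preceq_{\mathcal A}\Lambda I$.

Condition on a history for which (8) holds at $j$. For a test direction $x$, let $v=x^\top\Sigma x$, $u=x^\top U_jx\ge v+\lambda_j$ and $m_4=\mathbb E\langle x,Z_t\rangle^4\ge v^2$. Then $\mathbb EW=v/u=\langle\phi(x),\Sigma\rangle$, and

$$\mathbb EW^2=\frac{2m_4+6v^2}{4u^2}\le\frac{2(\kappa v^2+\beta v)}{(v+\lambda_j)^2}\le2\Big(\kappa+\frac\beta{\lambda_j}\Big).$$

Each average in Step 2 therefore has variance at most $1/(512p)$. With conditional probability at least $1-\delta/(4(j+1)^2)$, all $2p$ medians have error at most $1/(8\sqrt{2p})$.

On this event, Proposition 3 gives $|x^\top(\widehat\Sigma-\Sigma)x|\le x^\top U_jx/8$ on $\mathcal X$. Since $U_j\preceq_{\mathcal A}2S_j\preceq_{\mathcal A}4S_{j+1}$,

$$S_{j+1}\preceq_{\mathcal A}U_{j+1}\preceq_{\mathcal A}S_{j+1}+U_j/4\preceq_{\mathcal A}2S_{j+1}.$$

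This completes the induction. The failure probabilities sum to less than $\delta/2$.

**Calibration output and length.** If calibration stops because $\lambda_j\le\lambda$, then (8) gives (6). Otherwise it stops with $4\lambda_jI\preceq_{\mathcal A}U_j\preceq_{\mathcal A}2\Sigma+2\lambda_jI$. Then $\lambda_jI\preceq_{\mathcal A}\Sigma$, so $U_j\preceq_{\mathcal A}4\Sigma$ and (6) holds again.

If samples are drawn at level $j$, then $\lambda_j>\lambda$ and some $x\in\mathcal X$ has $v_{\min}+\lambda_j\le x^\top U_jx<4\lambda_j$. Hence $\lambda_j>(\lambda+v_{\min})/4$. There are at most $CL$ such levels, and over them $\sum_j1/\lambda_j\le8/(\lambda+v_{\min})$. Each uses at most $Cp^2(\kappa+\beta/\lambda_j)\log(pL/\delta)$ rounds. Summing gives $T_{\rm cal}$.

**Weights.** Inequality (7) holds at $r=0$ because $0\le\Delta_a\le1$. Condition on a history for which (6) holds and (7) holds at $r$. By feasibility of $N$ and Proposition 1, each copy of $\langle b-a,\hat\mu\rangle$ has mean $\Delta_a-\Delta_b$ and variance at most $(w_{r,a}+w_{r,b})^2/1024$. So, with conditional probability at least $1-\delta2^{-(R-r+1)}$,

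$$|\hat g_{ab}-(\Delta_a-\Delta_b)|\le(w_{r,a}+w_{r,b})/16\qquad\text{for all }a,b.$$

Every bracket in Step 6 is then at most $\Delta_a$, which gives the upper bound in (7) at $r+1$. For the lower bound, take $b=a^*$ and use $w_{r,a}+w_{r,a^*}\le\Delta_a+4\varepsilon_{r+1}$:

$$w_{r+1,a}\ge\varepsilon_{r+1}+\Delta_a-\frac{\Delta_a+4\varepsilon_{r+1}}8\ge\frac{\Delta_a+\varepsilon_{r+1}}2.$$

These failure probabilities also sum to less than $\delta/2$. ∎

## B. Proof of Theorem 2

Let $\ell=\log(1/\delta)$. Suppose, for a contradiction, that a policy has $\Pr_{\mu'}(\mathrm{Reg}_T(\mu')>T\eta)\le\delta$ for all $\mu'\in\mathcal M$. Fix any $\nu\in\mathcal M$, and put $\mu=\nu/10$ and $w_a=\eta+\Delta_a(\mu)$. Then $w_a\le1/5$.

**A design from the policy.** Abort the experiment, before observing the reward, at the first round $t$ with $\sum_{s\le t}\Delta_{A_s}(\mu)>T\eta$. We use this same rule under every mean vector. Let $N_a$ be the expected number of completed plays of $a$ under $\mu$, and write $J=J^\Sigma(N)$. By construction,

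$$\sum_aN_aw_a\le2T\eta.\tag{9}$$

The event $E$ that no abort occurs equals $\{\mathrm{Reg}_T(\mu)\le T\eta\}$, so $\Pr_\mu(E)\ge63/64$.

**Feasibility.** Define the positively homogeneous function

$$g(h)=\max_{a,b}\frac{\langle a-b,h\rangle}{w_a+w_b}.$$

Consider $h$ with $g(h)=2$. Then $|\langle a'-b',h\rangle|\le4/5$ for all actions $a',b'$, so $\mu\pm h\in\mathcal M$. Let $(a,b)$ attain the maximum. For any sequence of actions,

$$\begin{aligned}\mathrm{Reg}_T(\mu+h)+\mathrm{Reg}_T(\mu-h)&\ge\sum_t\big(\langle a-A_t,\mu+h\rangle+\langle b-A_t,\mu-h\rangle\big)\\&\ge T\big(\langle a-b,h\rangle-\Delta_a(\mu)-\Delta_b(\mu)\big)\ge4T\eta.\end{aligned}$$

The two events $E_\pm=E\cap\{\mathrm{Reg}_T(\mu\pm h)>T\eta\}$ therefore cover $E$. Both are determined by the transcript of the stopped experiment. For one of the two signs,

$$\Pr\nolimits_\mu(E_\pm)\ge63/128,\qquad \Pr\nolimits_{\mu\pm h}(E_\pm)\le\delta.\tag{10}$$

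By the chain rule, the Kullback–Leibler divergence from the stopped law under $\mu$ to the stopped law under $\mu\pm h$ is $h^\top Jh/2$. Data processing and $\ell\ge6\log2$ give

$$\tfrac12h^\top Jh\ge\tfrac{63}{128}\ell-\log2\ge\ell/4.$$

By homogeneity, $g(h)^2\le8h^\top Jh/\ell$ for every $h$. Hence $8N/\ell$ is feasible for $\mathcal C_\Sigma(w)$.

**Conclusion.** By (9) and part 1 of Proposition 2,

$$\mathcal C_\Sigma\Big(1+\frac{\Delta(\nu)}{10\eta}\Big)=\eta\,\mathcal C_\Sigma(w)\le\frac{16T\eta^2}{\ell}.$$

Since $\nu$ was arbitrary, $\Gamma_\Sigma(10\eta)\le(T/\ell)(10\eta)^2$. Thus $e_\Sigma(T/\ell)\le10\eta$, a contradiction. Taking $\delta=1/64$ and noting that $e_\Sigma$ is nonincreasing gives (5) with $c=1/640$.

**Bounded noise.** Let $Z_t=\Sigma^{1/2}\xi$, where the coordinates of $\xi$ are independent with density $q(y)=b^{-1}\cos^2(\pi y/(2b))$ on $[-b,b]$. Choose $b^{-2}=1/3-2/\pi^2$, which gives unit variance. Then $\int((\sqrt q)')^2=\pi^2/(4b^2)<1$ and $\int\sqrt q\,(\sqrt q)'=0$. Writing $D_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, it follows that the laws of $\xi$ and $\xi+u$ satisfy $D_H^2\le\|u\|_2^2$.

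Take $u=\Sigma^{1/2}J_a^\Sigma h$. Then $\Sigma^{1/2}u$ agrees with $h$ on $a$, and $\|u\|_2^2=h^\top J^\Sigma_ah$. By data processing, the laws of one observation of $a$ under $\mu$ and $\mu\pm h$ satisfy $D_H^2\le h^\top J_a^\Sigma h$.

We now use Hellinger subadditivity (Jayram 2009, Foster et al. 2024). If $P$ and $Q$ are laws of a sequence with conditional laws $P_t$ and $Q_t$ given the past, then

$$D_H^2(P,Q)\le C\,\mathbb E_P\sum_tD_H^2(P_t,Q_t).$$

For the stopped experiments, the right side is at most $Ch^\top Jh$. With $\delta=1/64$, (10) makes the left side at least $(\sqrt{63/128}-1/8)^2>0.3$. Hence $g(h)^2\le Ch^\top Jh$ for all $h$. As above, $\Gamma_\Sigma(10\eta)\le CT\eta^2$, and part 5 of Proposition 2 gives $e_\Sigma(T)\le C\eta$. This proves (5) for bounded noise. ∎

## C. Omitted Proofs

### C.1 Proof of Proposition 1

Write $J=J^U(N)$ and $J_a=J_a^U$. The norm of $z$ is finite exactly when $z$ is in the range of $J$, and then $\|z\|^2_{N,U}=z^\top J^\dagger z$. The mean of $\langle z,\hat\mu\rangle$ is $z^\top J^\dagger J\mu=\langle z,\mu\rangle$.

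The vector $y_a=J_aJ^\dagger z$ is supported on $a$, and $J_aUJ_a=J_a$. The variance is therefore

$$\sum_{a:N_a>0}\frac{N_a^2\,y_a^\top\Sigma y_a}{\lceil kN_a\rceil}\le\frac1k\sum_aN_a\,y_a^\top Uy_a=\frac{z^\top J^\dagger z}{k}.\qquad∎$$

### C.2 Proof of Proposition 2

*Part 1.* A design $N$ is feasible for $w$ exactly when $N/t^2$ is feasible for $tw$. If $N$ is feasible for $w$ and $w/2\le w'\le w$, then $4N$ is feasible for $w'$ and costs at most $4\sum_aN_aw_a$.

*Part 2.* The constraints say that $\langle a-b,h\rangle^2\le(w_a+w_b)^2h^\top J^S(N)h$ for all $h$, so they define a closed set. This set is nonempty because $\sum_aJ_a^S$ is positive definite. The weights are positive, so a minimizer $N^*$ exists.

Now minimize the same cost subject to $N\ge0$ and $J^S(N)=J^S(N^*)$. This linear program has $p$ equality constraints. It therefore has an optimal basic solution with at most $p$ nonzero entries.

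*Part 3.* Fix any weights $w\ge1$. By the triangle inequality, it suffices to find a design of the stated cost with $\|a\|_{N,S}^2\le w_a$ for all $a$.

Let $s_i=\max_{a\ni i}\sum_{j\in a}\max\{S_{ij},0\}>0$ and $n_i=\sum_{a\ni i}N_a$. Choose $N\ge0$ to maximize $\sum_is_i\log n_i-\sum_aN_aw_a$. The optimality conditions give $\sum_{i\in a}s_i/n_i\le w_a$, with equality when $N_a>0$. Multiplying by $N_a$ and summing shows that $\sum_aN_aw_a=\sum_is_i=V_+(S)$.

Fix $a$, and define vectors $y_b$ by $y_{b,i}=a_ib_i/n_i$, so that $a=\sum_bN_by_b$. Each $y_b$ is nonnegative and supported on $b$, which gives $y_b^\top Sy_b\le\sum_is_iy_{b,i}^2$. By the Cauchy–Schwarz inequality,

$$\langle a,h\rangle^2\le\Big(\sum_bN_b\,y_b^\top Sy_b\Big)\,h^\top J^S(N)h\le\Big(\sum_{i\in a}\frac{s_i}{n_i}\Big)\,h^\top J^S(N)h.$$

Thus $\|a\|_{N,S}^2\le w_a$, which proves the first bound.

For the second, let $s=\max_aa^\top Sa$ and $G=\sum_aN_aaa^\top$, viewed as an operator on the span of $\mathcal A$. Choose $N\ge0$ to maximize $s\log\det G-\sum_aN_aw_a$. The optimality conditions give $s\,a^\top G^{-1}a\le w_a$ and $\sum_aN_aw_a\le sd$. The Cauchy–Schwarz inequality gives $J_a^S\succeq aa^\top/s$, so $\|a\|_{N,S}^2\le s\,a^\top G^{-1}a\le w_a$.

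*Part 4.* The gaps are positively homogeneous in $\mu$, and $\mathcal M$ is closed under shrinking. Hence $\Gamma_S(\varepsilon)$ is nonincreasing in $\varepsilon$. For $e_S(n)<\varepsilon'\le\varepsilon$, it follows that $\Gamma_S(\varepsilon)\le\Gamma_S(\varepsilon')\le n\varepsilon'^2$. Letting $\varepsilon'\downarrow e_S(n)$ gives the first inequality.

The value $\sqrt{\Gamma_S/n}$ belongs to the set defining $e_S(n)$, which gives the second. In particular $e_S(n)\to0$. So $\liminf_nne_S(n)^2\ge\Gamma_S(\varepsilon)$ for every fixed $\varepsilon$, and the limit follows.

*Part 5.* Inverting each block gives $J_a^{S'}\succeq J_a^S/t$, so $\mathcal C_{S'}(w)\le t\,\mathcal C_S(w)$. This proves the first claim. For $\varepsilon>e_S(n)$,

$$\Gamma_{S'}(\sqrt{st}\,\varepsilon)\le t\,\Gamma_S(\varepsilon)\le tn\varepsilon^2=(n/s)(\sqrt{st}\,\varepsilon)^2,$$

which proves the second. ∎

### C.3 Proof of Proposition 3

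Fix $x_0\in\mathcal X$ and write $\phi_k=\phi(x_k)$. Put $\tau=\langle\phi_0,M^{-1}\phi_0\rangle$ and $M'=M+\phi_0\otimes\phi_0$. The matrix determinant lemma gives

$$\sum_{k=0}^{2p}\det(M'-\phi_k\otimes\phi_k)=\det M'\sum_{k=0}^{2p}\big(1-\langle\phi_k,M'^{-1}\phi_k\rangle\big)=(p+1)(1+\tau)\det M.$$

By maximality, each of the $2p+1$ terms on the left is at most $\det M$. Hence $\tau\le1$.

For $k\ge1$, set $c_k=\langle\phi_0,M^{-1}\phi_k\rangle$. Then $\sum_kc_k\phi_k=\phi_0$ and $\sum_kc_k^2=\tau\le1$. Therefore

$$|\langle\phi_0,\widehat\Sigma-\Sigma\rangle|=\Big|\sum_kc_k\big(\hat\theta_k-\langle\phi_k,\Sigma\rangle\big)\Big|\le\gamma\sqrt{2p}.$$

Multiplying by $x_0^\top Ux_0$ finishes the proof. ∎

### C.4 Proof of Proposition 4

Let $F_a=\Sigma_{P_aK}\Sigma_{KK}^{-1}$ and $D_a=\Sigma_{P_aP_a}-F_a\Sigma_{KP_a}$. Then $\theta_a=F_a^\top\mathbf 1$ and $v_a=\mathbf 1^\top D_a\mathbf 1$. Use the coordinates $h_K$ and $u_a=h_{P_a}-F_ah_K$, which vary freely. Block inversion gives

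$$h^\top J^\Sigma_ah=h_K^\top\Sigma_{KK}^{-1}h_K+u_a^\top D_a^{-1}u_a.$$

Also, $\langle a-b,h\rangle=\mathbf 1^\top u_a-\mathbf 1^\top u_b+(\theta_a-\theta_b)^\top h_K$. Hence, for $a\ne b$,

$$\|a-b\|_{N,\Sigma}^2=\frac{v_a}{N_a}+\frac{v_b}{N_b}+\frac{(\theta_a-\theta_b)^\top\Sigma_{KK}(\theta_a-\theta_b)}{\sum_{a'}N_{a'}}.$$

Write $\omega=H-\sum_av_a$. For the upper bound, let $w=1+\Delta(\mu)/\varepsilon$. Take $N_a=v_a/w_a^2$ and add $\omega/2$ to the entry of $a^*$, whose weight is one. The last display is then at most $w_a^2+w_b^2+2\le(w_a+w_b)^2$, and the cost is at most $H$.

For the lower bound, take $\mu=0$. Feasibility requires $N_a\ge v_a/4$ for each $a$, and $\sum_aN_a\ge\omega/4$. The cost is therefore at least $H/8$. ∎

### C.5 Proof of Proposition 5

**Upper bound.** Let $w=1+\Delta(\mu)/\varepsilon$. By Proposition 2, some design $N$ is feasible for $S_0=(1-\rho)I$ at cost at most $(1-\rho)d$. We convert it into a design for $\Sigma$.

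Let $\bar h_a$ be the average of $h$ over $a$, and put $Q_a=\sum_{i\in a}(h_i-\bar h_a)^2$. The inverse of each block of $\Sigma$ has eigenvalue $1/(1-\rho)$ on contrasts and $1/(1+(m-1)\rho)$ on constants. Hence

$$h^\top J_a^\Sigma h\ge\frac{Q_a}{1-\rho},\qquad \operatorname{tr}J_a^\Sigma\le\frac m{1-\rho}.\tag{11}$$

Split the swaps that turn $a^*$ into $a$ into two groups, as evenly as possible. Applying each group to $a^*$ gives actions $a',a''$ with $a'+a''=a+a^*$. Each shares at least $\lfloor m/2\rfloor\ge m/3$ items with $a^*$. For $b\in\{a',a''\}$, summing over the shared items gives $\frac m3(\bar h_b-\bar h_{a^*})^2\le2Q_b+2Q_{a^*}$. Since $a\subseteq a'\cup a''$,

$$\sum_{i\in a}(h_i-\bar h_{a^*})^2\le\sum_{b\in\{a',a''\}}\big(Q_b+m(\bar h_b-\bar h_{a^*})^2\big)\le7Q_{a'}+7Q_{a''}+12Q_{a^*}.$$

Form $N'$ by replacing each unit of $a$ in $N$ with 7 units of $a'$, 7 of $a''$ and 12 of $a^*$. Because $w_{a'}+w_{a''}=w_a+1$, the replacement costs $7w_a+19\le26w_a$.

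With $\tilde h=h-\bar h_{a^*}\mathbf 1$, the last display and (11) give $h^\top J^\Sigma(N')h\ge\tilde h^\top J^{S_0}(N)\tilde h$. All actions have the same size, so $\langle a-b,h\rangle=\langle a-b,\tilde h\rangle$. Thus $N'$ is feasible for $\Sigma$, at cost at most $26(1-\rho)d$.

**Lower bound.** Take $\mu=0$ and any feasible $N$. Let $z=a-b$ for a uniformly random pair of disjoint actions. Then $\|z\|_2^2=2m$ and $\mathbb Ezz^\top=\frac{2m}{d-1}(I-\mathbf 1\mathbf 1^\top/d)$. Testing the constraint for $(a,b)$ at $h=z$ gives $m^2\le z^\top J^\Sigma(N)z$. Taking expectations and using (11),

$$m^2\le\frac{2m}{d-1}\cdot\frac{m}{1-\rho}\sum_aN_a.$$

Hence the cost $\sum_aN_a$ is at least $(1-\rho)(d-1)/2$. ∎
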